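\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{When Audits Are Scarce:\\Minimax Regret of Mismatch-Corrected Bandits under Abrupt Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit controller that receives a biased proxy reward needs audits to learn the reward on which it is judged. When the means change $\Gamma$ times in $T$ rounds, Saadi et al.\ obtain regret of order $(T/B)\sqrt{\Gamma T\log T}$ from $B$ audits. Their square-root rate therefore requires auditing a constant fraction of the rounds. We show that, under the same assumptions, the cost of the budget is only additive. For $K$ arms, with fixed noise scales and a fixed range of gaps whose endpoints differ by a factor of at least two, the minimax regret is $\Theta(\min\{T,\sqrt{K\Gamma T}+K\Gamma T/B\})$. Of order $\sqrt{K\Gamma T}$ audits are thus necessary and sufficient to match the rate of a controller that audits every round. Our upper and lower bounds also agree, up to universal constants, in their dependence on the gaps and the noise scales. The optimal policy does not know the gaps. A second policy does not know the number of changes either, and loses a factor of at most $O(\log^3T)$.
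\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

A small model is often used to decide which data a large model should be trained on. The two models may disagree, and measuring the disagreement requires an expensive evaluation of the large one. Saadi et al.~\cite{saadi} describe this situation as a bandit problem. Each pull returns a proxy reward, and at most $B$ pulls can be audited to reveal the target reward as well. The mismatch between the two means depends on the arm and may change during training.

Their main theorem concerns $\Gamma$ abrupt changes. It shows that a sliding-window policy with paced audits, SW-MC-Paced, has regret of order $(T/B)\sqrt{\Gamma T\log T}$ for fixed gaps. The inverse audit rate multiplies the whole bound, which becomes trivial at $B=\sqrt{\Gamma T}$. The standard label-efficient alternative runs a switching-bandit algorithm on a random subset of audited rounds~\cite{exp3,label}. It replaces the factor $T/B$ by $\sqrt{T/B}$, and still needs a nearly linear budget to reach the square-root rate.

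We determine how many audits the problem really needs (Table~\ref{tab:rates}). The following calculation suggests the answer. Suppose that we accept regret $H$ per change. A change that opens a gap $g$ may then go unnoticed for $H/g$ rounds. Testing all arms for such a gap takes about $K(1+\sigma_a^2/g^2)$ audits, where $\sigma_a$ is the noise of an audit. Summing over dyadic $g$ between the smallest gap $\Delta$ and the largest gap $D$ gives an audit rate of $K(D+\sigma_a^2/\Delta)/H$. Setting this rate to $B/T$ gives
\[
H\approx\frac{KT}{B}\Big(D+\frac{\sigma_a^2}{\Delta}\Big).
\]
A proof must also deal with unknown gaps and with changes that occur in the middle of a test. To be tight, it must avoid the logarithms that come from union bounds over arms, rounds, and scales.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Policy & Regret bound & At $B=\sqrt{\Gamma T}$ & Uses $\Gamma$\\
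\midrule
SW-MC-Paced~\cite{saadi} & $O\big((T/B)\sqrt{\Gamma T\log T}\big)$ & trivial & yes\\
Subsampled Exp3.S~\cite{exp3,label} & $\tilde O\big(T\sqrt{\Gamma/B}\big)$ & $\tilde O(\Gamma^{1/4}T^{3/4})$ & yes\\
MC-Knockout (Theorem~\ref{thm:upper}) & $O\big(\sqrt{\Gamma T}+\Gamma T/B\big)$ & $O(\sqrt{\Gamma T})$ & yes\\
MC-Sweep (Theorem~\ref{thm:adaptive}) & $\tilde O\big(\sqrt{\Gamma T}+\Gamma T/B\big)$ & $\tilde O(\sqrt{\Gamma T})$ & no\\
\midrule
Any policy (Theorem~\ref{thm:lower}) & $\Omega\big(\sqrt{\Gamma T}+\Gamma T/B\big)$ & $\Omega(\sqrt{\Gamma T})$ & \\
\bottomrule
\end{tabular}
\caption{Regret under $\Gamma$ changes with $B\ge\Gamma$ audits, for fixed $K$, gap range, and noise scales.}
\label{tab:rates}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We design policies that audit only during comparisons between the current arm and a challenger (Section~\ref{sec:method}).
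\item We prove a regret bound with an additive budget term and no logarithmic factor. It holds under the assumptions of~\cite{saadi} and uses the same prior knowledge (Theorem~\ref{thm:upper}).
\item We prove a lower bound that matches it in every parameter, up to a universal constant, whenever $D\ge2\Delta$ (Theorem~\ref{thm:lower}).
\item We reach the same rate up to a factor $\log^3T$ without knowing $\Gamma$ (Theorem~\ref{thm:adaptive}). Adaptation to $\Gamma$ is left as future work in~\cite{saadi}.
\end{itemize}

%======================================================================
\section{Related Work}
\label{sec:related}

\paragraph{Proxy and surrogate feedback.}
The model and the correction of proxy rewards by paired differences are due to Saadi et al.~\cite{saadi}, who build on multi-fidelity bandits~\cite{kandasamy} and prediction-powered inference~\cite{ppi}. Their lower bounds use two arms and at most one change, and do not match their upper bound under changes. Lee and Kosorok~\cite{lee} study a stationary contextual model in which the surrogate is seen before the audit decision. Their worst-case regret carries a factor $\sqrt{T/B}$.

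\paragraph{Bandits with a query budget.}
Budgeted observations go back to label-efficient prediction~\cite{label}. For stationary bandits, Efroni et al.~\cite{efroni} obtain the gap-free rate $\tilde\Theta(T\sqrt{K/B})$, and Merlis et al.~\cite{merlis} give gap-dependent trade-offs between queries and regret. Li and Li~\cite{lili} obtain $\tilde\Theta\big(T(KV_T/B)^{1/3}\big)$ under a variation budget $V_T$, without gaps or a proxy. We know of no earlier tight gap-dependent rate under both changes and a query budget.

\paragraph{Non-stationary bandits.}
The rate $\sqrt{K\Gamma T}$ with full reward feedback is classical up to logarithms~\cite{exp3}. It is attainable without knowing $\Gamma$~\cite{adswitch,master,armswitch}. We take two ideas from AdSwitch~\cite{adswitch}: testing for each size of change at a frequency proportional to that size, and tuning the frequency by the number of changes detected so far. Our lower bound uses the hidden improvement of Garivier and Moulines~\cite{garivier}. The separation of a noise-free monitoring cost from an estimation cost appears in~\cite{weihonglu,zhang}.

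\paragraph{Sequential tests and tournaments.}
Knockout and halving schemes with growing sample sizes are the usual way to avoid a factor $\log K$~\cite{feige,evendar,falahatgar}. Incumbents and challengers are used for non-stationary dueling bandits in~\cite{kolpaczki}. Our abort rule is a drawdown test in the style of Page~\cite{page}, and its boundary depends on the planned sample size, as in MOSS~\cite{moss}. Sampling faster when a change is suspected is a principle of data-efficient change detection~\cite{assaf,banerjee}. Our contribution is to combine these tools so that both regret and audits sum over all scales without loss.

%======================================================================
\section{Problem Formulation}
\label{sec:problem}

\paragraph{Feedback and budget.}
There are $K\ge2$ arms and $T\ge2$ rounds. At round $t$, the controller uses the past and its own randomness to pick an arm $A_t$ and an audit indicator $Q_t\in\{0,1\}$. It then sees the proxy reward $Y_t=p_t(A_t)+\xi_t$. If $Q_t=1$, it also sees the target reward $Z_t=r_t(A_t)+\xi_t+\eta_t$, and hence the paired difference
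\[
Z_t-Y_t=\beta_t(A_t)+\eta_t,\qquad \beta_t=r_t-p_t .
\]
Every run must satisfy $\sum_tQ_t\le B$. Throughout, $B,\Gamma\in\{1,\dots,T\}$. The \emph{gap} of arm $k$ at round $t$ is $\max_{k'}r_t(k')-r_t(k)$.

\begin{assumption}[Piecewise-stationary model of~\cite{saadi}]
\label{ass}
The means $(p_t,r_t)$ are fixed in advance. They differ from those of the previous round at no more than $\Gamma$ rounds, called breakpoints. Given the past and $(A_t,Q_t)$, the variables $\xi_t$, $\eta_t$, and $\xi_t+\eta_t$ are centered and sub-Gaussian with known parameters $\sigma_p,\sigma_\beta,\sigma_r>0$. At each round, every arm but one has a gap in $[\Delta,D]$, where $\Delta>0$.
\end{assumption}

The proxy means and the mismatch may be arbitrarily large, and the noises $\xi_t$ and $\eta_t$ may be dependent.

\paragraph{Effective noise.}
Two scales govern the regret:
\[
\sigma=\min\{\sigma_r,\sigma_p+\sigma_\beta\},\qquad \sigma_a=\min\{\sigma_r,\sigma_\beta\}\le\sigma .
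\]
If $\sigma_r\le\sigma_\beta$, our policies replace $Y_t$ by zero, so that $\xi_t=0$ and $\eta_t$ is the target noise. Otherwise $\xi_t=(\xi_t+\eta_t)-\eta_t$ is sub-Gaussian with parameter $\min\{\sigma_p,2\sigma_r\}$. In both cases, $\xi_t$ is $2\sigma$-sub-Gaussian and $\eta_t$ is $\sigma_a$-sub-Gaussian.

\paragraph{Objective.}
The regret $R_T$ is the sum of the gaps of the arms played. For a budget $b>0$, put $\gamma_b=\sigma_a\sqrt{K\Gamma/b}$ and
\begin{equation}
\Psi(b)=\min\Big\{DT,\ \ (D+\sigma)\sqrt{K\Gamma T}+\frac{K\Gamma T}{b}\Big(D+\frac{\sigma_a^2}{\max\{\Delta,\gamma_b\}}\Big)\Big\}.
\label{eq:psi}
\end{equation}
The term containing $\sigma_a^2$ equals $T\min\{\gamma_b,\gamma_b^2/\Delta\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

%======================================================================
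\section{Mismatch-Corrected Tournaments}
\label{sec:method}

We group the rounds into \emph{steps} of two. Both policies keep an \emph{incumbent} arm $a$ and call the other arms \emph{challengers}. On a step that no comparison uses, they play $a$ twice without auditing. We first describe them for a nominal budget $b\in(0,B]$. Section~\ref{sec:cap} then enforces the hard budget.

\subsection{Corrected Duels}
\label{sec:duel}

A \emph{duel} between a challenger $k$ and $a$ has a length $n$, an audit spacing $m$, a scale $s$, and a handicap $\vartheta$. Its resolution is $e=s/\sqrt n$. Each of its steps plays $k$ and then $a$, and these steps need not be consecutive in time. Both rounds are audited at steps $1,m+1,2m+1,\dots$ of the duel.

The corrected reward of an arm is its proxy reward plus its latest paired difference in this duel. Let $X_v$ be the corrected reward of $k$ at step $v$, minus that of $a$, minus $\vartheta$. Put $S_v=X_1+\dots+X_v$ and $S_0=0$. The duel is \emph{aborted} at the first $v\le n$ such that
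\begin{equation}
S_v-S_w<-en\Big(\frac{v-w}{n}\Big)^{1/4}\quad\text{for some }0\le w<v .
\label{eq:abort}
\end{equation}
The \emph{score} of $k$ is $W=0$ after an abort and $W=(S_n/n)^+$ otherwise. The case $w=0$ removes a poor challenger early. The other values of $w$ protect against a challenger that becomes poor during the duel.

\subsection{Levels and Phases}

If $b<K\Gamma$, MC-Knockout plays one arm and never audits. Otherwise, let $\kappa=\lceil\log_2K\rceil$, let $n_0$ be the largest power of $16$ not exceeding $T/(K\Gamma)$, and let $J\ge0$ be the largest integer with $4^J\le\min\{\sqrt{n_0},\,b/(K\Gamma)\}$. For \emph{levels} $j=0,\dots,J$, set
\[
L=64\cdot2^\kappa n_0,\qquad n_j=16^{-j}n_0,\qquad P_j=4^{-j}L,\qquad t_j=16^{-j}L,
\]
and put $t_{J+1}=0$. Higher levels use shorter duels and run them more often. Let
\[
s_0=\max\{\sigma,\sigma_a\sqrt{T/b}\},\qquad I=\min\{J,\lfloor\log_2(s_0/\sigma)\rfloor\}.
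\]
The policy goes through \emph{phases} $i=I,I-1,\dots,0$. Phase $i$ uses the levels $j=i,\dots,J$ with
\[
s_i=2^{-i}s_0,\qquad m_j=\lceil2^{-i-j}T/b\rceil,\qquad e_j=s_i/\sqrt{n_j},\qquad g_j=\alpha e_j .
\]
Here $\alpha\ge1$ is a universal constant, and the dependence of $m_j,e_j,g_j$ on $i$ is implicit.

\subsection{Selections and Checks}

A \emph{tournament} of level $j$ consists of heats $l=0,1,\dots$, and all challengers enter heat $0$. Before each heat, its entrants are split into pairs and at most one singleton. Each entrant then duels the incumbent with length $n_{j,l}=\lceil(3/2)^ln_j\rceil$, spacing $m_j$, scale $s_i$, and handicap $\vartheta_l$. From each group, an arm with the highest score advances, provided that this score is positive. Heat $l$ thus has at most $\lceil2^{\kappa-l}\rceil$ entrants. An arm that advances from the last heat is the \emph{winner}. We use two kinds of tournament.
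\begin{itemize}
\item A \emph{selection} has last heat $\kappa$ and handicaps $\vartheta_l=0$. It returns the winner, or the incumbent if there is no winner.
\item A \emph{check} has last heat $\kappa+j$ and handicaps $\vartheta_l=\theta+g_j/(l+1)$. It raises an \emph{alarm} if there is a winner. When $j=i\ge1$, the check is \emph{strict} and $\theta=-2g_j$. Otherwise it is \emph{ordinary} and $\theta=2g_j$.
\end{itemize}

Algorithm~\ref{alg} divides each phase into episodes. An episode refines the incumbent from coarse to fine levels, checks it periodically, and ends at the first alarm. Phase $i\ge1$ acts on the guess $\Delta\ge3g_i$. Under that guess alarms are rare, so a large number of alarms leads the policy to halve the guess.

\begin{algorithm}[tb]
\caption{MC-Knockout with nominal budget $b\ge K\Gamma$}
\label{alg}
\textbf{Input}: $K$, $T$, $\Gamma$, $b$, $\sigma$, $\sigma_a$\\
\textbf{Parameter}: universal constants $\alpha\ge1$ and $\alpha'\in\mathbb N$
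\begin{algorithmic}[1]
\FOR{phases $i=I,I-1,\dots,0$, until the horizon}
\FOR{$\alpha'\Gamma$ episodes (without limit if $i=0$)}
\STATE Make arm $1$ the incumbent and number the steps of the episode $t=1,2,\dots$
\STATE For $j=J,\dots,i$, run a level-$j$ selection on the odd steps of the window $(t_{j+1},t_j]$. Install its output $a_j$ as the incumbent after step $t_j$.
\STATE Concurrently, for each $j=i,\dots,J$ and each integer $h\ge1$, run a level-$j$ check on the steps $t\equiv2^{j+1}\pmod{2^{j+2}}$ of the window $(hP_j,(h+1)P_j]$.
\STATE At the first alarm, cancel all tournaments and end the episode.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Random Sweeps}
\label{sec:sweep}

MC-Sweep does not use $\Gamma$. If $b<1$, it never audits. Otherwise, let
\[
\ell=1+\lceil\log_4T\rceil,\qquad s=28\sigma\sqrt{\log T},\qquad m=\big\lceil\min\{\sigma^2/\sigma_a^2,\,T/b\}\big\rceil .
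\]
Its duels have scale $s$, spacing $m$, and handicap $0$, and the right-hand side of~\eqref{eq:abort} is replaced by $-s\sqrt{v-w}$. The first incumbent is arm $1$, and a counter $G$ starts at $1$.

For $h=0,\dots,\ell-1$, the length $n=4^h$ owns the steps congruent to $h$ modulo $\ell$. For this length, time is cut into windows of $\ell Kn$ steps. At the start of each window that fits in the horizon, a \emph{sweep} is launched with probability
\[
\pi_n(G)=\min\Big\{1,\ \sqrt{GKn/T},\ \frac bT\min\{n,m\}\Big\}.
\]
The sweep uses the owned steps to run a duel of length $n$ for each challenger in turn. If the best score exceeds $3s/\sqrt n$, its arm replaces the incumbent, all running sweeps are cancelled, and $G$ increases by one.

\subsection{Enforcing the Budget}
\label{sec:cap}

We will show that both policies make at most $C_0b$ audits in expectation, for a universal $C_0\ge1$. Their final versions proceed in attempts $h=1,2,\dots$ Attempt $h$ starts a fresh copy with the same parameter $T$ and with $b=2^{-h}B/(4C_0)$. It is abandoned just before its audit count would exceed $2^{-h}B$, and the next attempt starts on that round.

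%======================================================================
\section{Analysis}
\label{sec:analysis}

We treat a known number of changes in Section~\ref{sec:known} and an unknown number in Section~\ref{sec:unknown}. Appendix~\ref{app} contains the proofs. The first lemma allows us to count audits in expectation in both cases.

\begin{lemma}[Hard budget]
\label{lem:cap}
Suppose that, under Assumption~\ref{ass} and for every $b\in(0,B]$, a policy with nominal budget $b$ makes at most $C_0b$ audits in expectation, makes none if $b<1$, and has expected regret at most $\lambda\Psi(b)$. Then its final version never makes more than $B$ audits and has expected regret at most $16C_0\lambda\Psi(B)$.
\end{lemma}

\subsection{Known Number of Changes}
\label{sec:known}

A step is \emph{breaking} if it contains a breakpoint. A \emph{segment} is a maximal run of non-breaking steps. The \emph{loss} of a non-breaking duel step is $(r(a)-r(k))^+$, where $r$ denotes the current target means. The \emph{work} $\omega$ of a tournament is the sum of $(3/2)^l$ over its duels, where $l$ is the heat of the duel.

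The \emph{frozen} version of a duel or tournament follows the real one until a breaking step, a cancellation, or the horizon. From then on it is completed with its initial means and with all new noise variables set to zero. Its means are constant, and its noises remain conditionally sub-Gaussian. In the next two lemmas, expectations are conditional on the history at the start of the object considered.

\begin{lemma}[Duels]
\label{lem:duel}
Let $s\ge\sigma$ and $m\sigma_a^2\le2s^2$. For a frozen duel, let $\nu$ be its number of steps, $d=r(k)-r(a)-\vartheta$, and $u=(r(a)-r(k))^+$. Put $\phi(z)=\min\{z,z^{-1/3}\}$, with $\phi(0)=0$. There is a random variable $V\ge1$ with $\E[V^{12}]\le C$ such that:
\begin{enumerate}
\item[(a)] $|W-d|\le eV$ if $W>0$, and $d\le eV$ if $W=0$.
\item[(b)] $u(\nu-1)\le2enV+\vartheta^-n$. If $\vartheta\ge0$, then also $u(\nu-1)\le3enV\phi(u/e)$.
\end{enumerate}
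Moreover, a real duel that is in progress when a segment begins has expected loss at most $Cen+\vartheta^-n+Dm$ in that segment, given the history at the start of the segment.
\end{lemma}

The function $\phi$ decays polynomially on both sides of $1$. A challenger is therefore costly only at resolutions close to its distance from the incumbent, and its cost is summable over the levels.

\begin{lemma}[Tournaments]
\label{lem:tour}
Let $\alpha$ be a large enough universal constant. For a frozen tournament of level $j$, put $x=\max_{k\ne a}r(k)-r(a)$ and $u_k=(r(a)-r(k))^+$.
\begin{enumerate}
\item[(a)] A selection returns an arm of expected gap at most $Ce_j$, where $C$ does not depend on $\alpha$.
\item[(b)] A check raises an alarm with probability at least $1/2$ if $x\ge\theta+2g_j$, and with probability at most $C8^{-j}$ if $x\le\theta-g_j$.
\item[(c)] For all means, a check satisfies $\E[\omega\,\mathbf 1\{\text{no alarm}\}]\le CK$.
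\item[(d)] The expected loss of an ordinary check, without the last step of each duel, is at most $Ce_jn_j\sum_k\phi(u_k/e_j)$.
\end{enumerate}
\end{lemma}

Frequent checks need a small probability of false alarm, which part~(b) provides. By part~(c), checks that raise no alarm pay only a constant factor for this confidence. The decreasing handicaps make this true even for a challenger close to the threshold.

\begin{theorem}[MC-Knockout under piecewise stationarity]
\label{thm:upper}
There are universal constants $\alpha,\alpha',C_0,C$ such that, under Assumption~\ref{ass}, the final version of MC-Knockout never makes more than $B$ audits and satisfies $\E[R_T]\le C\Psi(B)$. In particular,
\[
\E[R_T]\le C\Big[(D+\sigma)\sqrt{K\Gamma T}+\frac{K\Gamma T}{B}\Big(D+\frac{\sigma_a^2}{\Delta}\Big)\Big].
\]
The policy uses neither $\Delta$ nor $D$.
\end{theorem}

For comparison, the tuned bound of~\cite{saadi} is $O(DC_q\sqrt{\Gamma T\log T})$. Their audit rate satisfies $q\le B/T$, so for every choice of their gate threshold,
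\[
C_q\ge\frac{KT}{B}\Big(1+\frac{\sigma_\beta^2}{\Delta^2}\Big)+\frac{K\sigma_p^2}{\Delta^2}.
\]
It follows that $D+\sigma\le2DC_q/K$ and $\Psi(B)\le DC_q(2\sqrt{\Gamma T/K}+\Gamma)$. Theorem~\ref{thm:upper} thus gains at least a factor of order $\sqrt{\log T}$ for all parameter values. For fixed $K$, gaps, and noise, it gains a factor of order $(T/B)\sqrt{\log T}$ whenever $B\ge\sqrt{\Gamma T}$. The next result shows that only the constant can still be improved.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let $D\ge2\Delta$. For every policy that makes at most $B$ audits, even one that knows all the parameters, there is an environment satisfying Assumption~\ref{ass} in which $\E[R_T]\ge c\Psi(B)$.
\end{theorem}

The two theorems also identify the worst-case value of the proxy. It replaces $\sigma_r^2$ by $\min\{\sigma_r^2,\sigma_\beta^2\}$ in the budget term. It cannot remove the term $DK\Gamma T/B$, which is the cost of waiting for an audit of the arm that has changed.

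\begin{corollary}[Number of audits needed]
\label{cor}
Fix the noise scales and $0<2\Delta\le D$. Up to constants that depend only on these values, the minimax regret is
\[
\min\{T,\ \sqrt{K\Gamma T}+K\Gamma T/B\}.
\]
If $K\Gamma=o(T)$, regret $O(\sqrt{K\Gamma T})$ is attainable if and only if $B=\Omega(\sqrt{K\Gamma T})$, and regret $o(T)$ is attainable if and only if $B/(K\Gamma)\to\infty$.
\end{corollary}

\subsection{Unknown Number of Changes}
\label{sec:unknown}

\begin{theorem}[MC-Sweep under piecewise stationarity]
\label{thm:adaptive}
Under Assumption~\ref{ass}, the final version of MC-Sweep, with $C_0=4$, never makes more than $B$ audits and satisfies $\E[R_T]\le C\Psi(B)\log^3T$. The policy uses none of $\Gamma$, $\Delta$, and $D$.
\end{theorem}

The second term in $\pi_n(G)$ limits the regret of exploration, and the third limits its audits. These are separate constraints, so their contributions to the detection delay add.

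%======================================================================
\section{Limitations and Conclusion}

\paragraph{Limitations.}
The results are theoretical. The constants are large, and we report no experiments. As in~\cite{saadi}, the noise scales are known and the means are fixed in advance. The lower bound assumes $D\ge2\Delta$, whereas the upper bounds do not. We do not claim that the logarithmic factor in Theorem~\ref{thm:adaptive} is necessary, and we do not treat smooth drift.

\paragraph{Conclusion.}
The minimax regret of mismatch-corrected bandits under abrupt changes is given by~\eqref{eq:psi} up to universal constants. For fixed gaps and noise, the audit budget adds a cost of order $KT/B$ per change. When $K\Gamma=o(T)$, a controller can therefore audit a vanishing fraction of the rounds and keep the rate that it would have with full target feedback.

%======================================================================
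\appendix
\section{Proofs}
\label{app}

Duels, tournaments, and episodes start at stopping times, and each kind occurs a bounded number of times. We sum conditional bounds over them by the tower rule.

\subsection{Proof of Lemma~\ref{lem:cap}}
The total number of audits is at most $\sum_{h\ge1}2^{-h}B=B$. An attempt with $b<1$ is never abandoned, so the policy is well defined.

Condition on the start of attempt $h$. Extend the remaining environment to $T$ rounds with constant means and zero noise. It then satisfies Assumption~\ref{ass}. By Markov's inequality, the attempt is abandoned with probability at most $1/4$. Attempt $h$ is therefore reached with probability at most $4^{1-h}$. Stopping an attempt can only reduce its regret, and $\Psi(b)\le(B/b)\Psi(B)$ for $b\le B$. The expected regret is thus at most $\sum_{h\ge1}4^{1-h}\cdot4C_02^h\lambda\Psi(B)=16C_0\lambda\Psi(B)$. \qed

\subsection{Proof of Lemma~\ref{lem:duel}}

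\emph{Increments.} Set all new noise variables to zero after an abort. Let $\tilde S_v$, for $v\le n$, be the noise part of $S_v$, so that $S_v=vd+\tilde S_v$ for $v\le\nu$. For $w<v$, the increment $\tilde S_v-\tilde S_w$ is a signed sum of four martingale sums with deterministic weights. Two of them contain $v-w$ proxy noises each. In each of the other two, an audit noise is weighted by the number of steps of $(w,v]$ that use it. These weights are at most $m$ and sum to $v-w$, so their squares sum to at most $m(v-w)$. Sub-Gaussian parameters are subadditive under any dependence. Hence $\tilde S_v-\tilde S_w$ is sub-Gaussian with parameter
\begin{equation}
(4\sigma+2\sigma_a\sqrt m)\sqrt{v-w}\le7s\sqrt{v-w}.
\label{eq:subg}
\end{equation}

\emph{Chaining.} Put $y=(v-w)/n$ and $\rho(w,v)=|\tilde S_v-\tilde S_w|/(eny^{1/3})$. Since $s\sqrt{v-w}=eny^{1/2}$, we have $\E[\rho(w,v)^{108}]\le Cy^{18}$. At most $1/y$ dyadic subintervals of $(0,n]$ have relative length $y$. The maximum $\Xi_0$ of $\rho$ over all dyadic subintervals therefore satisfies $\E[\Xi_0^{108}]\le C$. Every interval is a disjoint union of dyadic intervals, with at most two of each length, and $2/(1-2^{-1/3})<10$. With $\Xi=\max\{1,10\Xi_0\}$, this gives
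\begin{equation}
|\tilde S_v-\tilde S_w|\le\Xi\,eny^{1/3}\qquad\text{for all }0\le w<v\le n .
\label{eq:holder}
\end{equation}
We take $V=\Xi^9$.

\emph{Part (a).} If there is no abort, then $|S_n/n-d|\le e\Xi$, which gives both claims. Suppose that the duel is aborted on the interval $(w,v]$ and that $d>0$. By~\eqref{eq:abort} and~\eqref{eq:holder}, $(d/e)y+y^{1/4}<\Xi y^{1/3}$. Hence $y^{-1/12}<\Xi$ and $d/e<\Xi y^{-2/3}<\Xi^9$.

\emph{Part (b).} We may assume $u>0$ and $y:=(\nu-1)/n>0$. There was no abort on $(0,\nu-1]$, so
\[
-dy\le ey^{1/4}+e\Xi y^{1/3}\le2e\Xi y^{1/4}.
\]
Since $u\le-d+\vartheta^-$, the first bound follows. If $\vartheta\ge0$, put $z=u/e$. Then $y\le\min\{1,(2\Xi/z)^{4/3}\}$, and $u(\nu-1)=enzy\le3enV\phi(z)$.

\emph{A duel in progress.} At most $m-1$ of its steps in the segment come before an audit. From its first audited step in the segment, its increments are those of a fresh duel under the new means. The real duel stops no later than this fresh duel, because~\eqref{eq:abort} examines every interval. Apply~(b) to the fresh duel, and add $D$ for each of the earlier steps and for the last one. \qed

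\subsection{Proof of Lemma~\ref{lem:tour}}

We have $s_i\ge\sigma$ and, since $j\ge i$, $m_j\sigma_a^2\le\sigma_a^2+4^{-i}\sigma_a^2T/b\le2s_i^2$. Lemma~\ref{lem:duel} thus applies. The resolution of heat $l$ is $e_{j,l}=s_i/\sqrt{n_{j,l}}\le(2/3)^{l/2}e_j$.

\emph{Following the best challenger.} Let $k_0$ be a best challenger. Given an entrant $k_l$ of heat $l$, let $\Lambda_l$ be $e_{j,l}$ times the sum of the variables $V$ of the at most two duels in its group. If $k_l$ has a positive score, let $k_{l+1}$ be the arm that advances from this group. Lemma~\ref{lem:duel}(a) gives $r(k_{l+1})\ge r(k_l)-\Lambda_l$. If $k_l$ scores zero, stop the sequence. In that case $r(k_l)-r(a)\le\vartheta_l+\Lambda_l$.

The groups are formed before each heat, so $\Lambda=\sum_l\Lambda_l$ satisfies $\E[\Lambda]\le Ce_j$, with $C$ independent of $\alpha$. We have shown the following alternative:
\begin{equation}
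\text{there is a winner with mean at least }r(k_0)-\Lambda,\quad\text{or}\quad x\le\max_l\vartheta_l+\Lambda .
\label{eq:line}
\end{equation}

\emph{Part (a).} The last heat contains at most one duel. Let $\Lambda'=e_{j,\kappa}V$ for this duel, and $\Lambda'=0$ if there is none. By Lemma~\ref{lem:duel}(a), the output has mean at least $r(a)-\Lambda'$. The best mean is $\max\{r(a),r(k_0)\}$, so in both cases of~\eqref{eq:line} the output has gap at most $\Lambda+\Lambda'$.

\emph{Part (b).} We have $\theta<\vartheta_l\le\theta+g_j$. If $x\ge\theta+2g_j$ and there is no alarm, then~\eqref{eq:line} forces $\Lambda\ge\alpha e_j$. This has probability at most $C/\alpha\le1/2$. If $x\le\theta-g_j$, an alarm requires a positive score in the single duel of heat $\kappa+j$, for which $d<-g_j$. This forces $V\ge\alpha(3/2)^{j/2}$, which has probability at most $C(2/3)^{6j}\le C8^{-j}$.

\emph{Part (c).} Heats $0,\dots,\kappa$ have total work at most $\sum_l2^{\kappa-l}(3/2)^l\le4\cdot2^\kappa$. For $l>\kappa$, let $F_l$ be the event that heat $l$ has an entrant and that it scores zero. On $F_l$, the same arm was the only entrant of heat $l-1$ and had a positive score there. Lemma~\ref{lem:duel}(a), applied to these two duels, gives
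\[
\frac{g_j}{l(l+1)}=\vartheta_{l-1}-\vartheta_l\le(2/3)^{(l-1)/2}e_j(V+V').
\]
By Markov's inequality for fourth moments, $\Prob(F_l)\le Cl^8(4/9)^l$. If a check holds a duel after heat $\kappa$ and raises no alarm, then some $F_l$ occurs, and the work after heat $\kappa$ is at most $3(3/2)^l$. The series $\sum_ll^8(2/3)^l$ converges.

\emph{Part (d).} Let $u_k>0$. Each duel of $k$ has $d<-2g_j$, so a positive score requires $V\ge2\alpha$. For large $\alpha$, this has conditional probability at most $1/2$. Hence $k$ enters heat $l$ with probability at most $2^{-l}$.

Put $\chi=\sqrt{n_{j,l}/n_j}\ge1$. Then $e_{j,l}n_{j,l}=\chi e_jn_j$, $\phi(\chi z)\le\chi\phi(z)$, and $\chi^2\le2(3/2)^l$. By Lemma~\ref{lem:duel}(b), arm $k$ contributes at most $C\sum_l(3/4)^le_jn_j\phi(u_k/e_j)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We verify the hypotheses of Lemma~\ref{lem:cap}. If $b<K\Gamma$, there are no audits and $\Psi(b)=DT$. Let $b\ge K\Gamma$, and put $\varepsilon_i=s_i/\sqrt{n_0}=2^{-i}\varepsilon_0$. The definitions give
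\begin{equation}
\frac{4T}{\Gamma}\le L\le\frac{128T}{\Gamma},\qquad
P_J\ge\max\Big\{K4^J,\frac Tb\Big\},\qquad
4^{-J}\le16\sqrt{\frac{K\Gamma}{T}}+\frac{4K\Gamma}{b},
\label{eq:par}
\end{equation}
and, in phase $i$,
\begin{equation}
e_j=4^j\varepsilon_i,\qquad e_jP_j=\varepsilon_iL,\qquad Ke_jn_j\le4^{-j}\varepsilon_iL .
\label{eq:scale}
\end{equation}
Let $\tau_i$, $N_i$, and $\Gamma_i$ be the numbers of steps, episodes, and breaking steps in phase $i$. They are zero if the phase is not reached.

\emph{Step 1 (the timetable).} The work of a selection is at most $4\cdot2^\kappa$. That of a level-$j$ check is at most $4\cdot2^\kappa+3(3/2)^{\kappa+j}\le7\cdot2^\kappa(3/2)^j$. A tournament uses at most $2n_j\omega$ steps. Algorithm~\ref{alg} gives a selection at least $30\cdot2^\kappa n_j$ steps and a check $P_j/2^{j+2}=16\cdot2^{\kappa+j}n_j$ steps, on disjoint residue classes. Every tournament therefore fits in its window.

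For levels $j$ and $j'$, the ratio $t_j/P_{j'}$ is an integer power of $4$. So $t_j$ is either smaller than $P_{j'}$ or a multiple of it, and the incumbent is constant on every check window. No check starts in $(0,t_J]$. At most $\tau_i/P_j$ checks of level $j$ start in phase $i$.

\emph{Step 2 (number of episodes).} Call phase $i$ \emph{valid} if $i=0$ or $\Delta\ge3g_i=3\alpha2^i\varepsilon_0$. Condition on the start of a valid phase. Call an episode \emph{accurate} if the frozen selections that it starts return arms of gap at most $4^{j-1}g_j$ at levels $j>i$, and at most $g_i$ at level $i$. By Lemma~\ref{lem:tour}(a) and Markov's inequality, an episode is inaccurate with conditional probability at most $C/\alpha$. We now fix $\alpha$ so that Lemma~\ref{lem:tour} holds and this probability is at most $1/2$.

Consider an accurate episode with no breaking step. We claim that each of its checks satisfies $x\le\theta-g_{j'}$, where $j'$ is the level of the check.
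\begin{itemize}
\item If its incumbent is $a_j$ with $j>i$, then $2P_{j'}\le t_{j-1}$, so $j'\ge2j-1>i$. The check is ordinary, and $x\le4^{j-1}g_j\le g_{j'}$.
\item If its incumbent is $a_i$ and it is ordinary, then $x\le g_i\le g_{j'}$.
\item If its incumbent is $a_i$ and it is strict, then $a_i$ has gap at most $g_i<\Delta$. So $a_i$ is optimal, and $x\le-\Delta\le-3g_i$.
\end{itemize}
At most $T/P_{j'}\le4^{j'}\Gamma$ checks of level $j'$ start. By Lemma~\ref{lem:tour}(b), the checks with $x\le\theta-g_{j'}$ raise at most $C\Gamma\sum_{j'}2^{-j'}$ alarms in expectation. Every episode is cut by the horizon, contains a breaking step, is inaccurate, or ends with such an alarm. Hence $\E[N_i]\le1+\Gamma+\frac12\E[N_i]+C\Gamma$, and so $\E[N_i]\le C_1\Gamma$, where $C_1$ does not depend on $\alpha'$.

Fix $\alpha'=\lceil4C_1\rceil$. A valid phase $i\ge1$ is then completed with conditional probability at most $1/4$. Every phase $i\ge1$ has $N_i\le\alpha'\Gamma$, and phase $0$ is valid. Thus, for all $i$ and without conditioning,
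\begin{equation}
\E[N_i+\Gamma_i]\le C\Gamma\,\Prob(\text{phase $i$ is reached}).
\label{eq:episodes}
\end{equation}

\emph{Step 3 (work and audits).} Let $\Omega_{i,j}$ be the total work of the level-$j$ duels begun in phase $i$. At this level there are at most $N_i$ selections. At most $N_i+\Gamma_i$ checks raise an alarm, are cut short, or meet a breaking step. Every other check equals its frozen version and raises no alarm. Step~1 and Lemma~\ref{lem:tour}(c) give
\begin{equation}
\E[\Omega_{i,j}]\le CK\,\E\big[4^j\tau_i/L+(3/2)^j(N_i+\Gamma_i)\big].
\label{eq:work}
\end{equation}
With $\sum_i\tau_i\le T$, \eqref{eq:par}, and~\eqref{eq:episodes}, we obtain
\begin{equation}
\sum_{i,j}\E[\Omega_{i,j}]\le CK\Gamma\big(4^J+(J+1)(3/2)^J\big)\le CK\Gamma4^J\le C\min\{b,\Gamma P_J\}.
\label{eq:duels}
\end{equation}
This also bounds the expected number of duels.

A duel of heat $l$ makes at most $2\lceil n_{j,l}/m_j\rceil\le4(3/2)^l(1+n_j/m_j)$ audits. Moreover, $Kn_j/m_j\le2^i8^{-j}Lb/T$. The expected number of audits is therefore at most
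\[
Cb+C\sum_i\sum_{j\ge i}\Big(2^{i-j}\,\frac{b\,\E[\tau_i]}{T}+2^i\Big(\frac3{16}\Big)^j\frac{\Gamma Lb}{T}\Big)\le Cb+Cb\sum_i(3/8)^i\le C_0b .
\]

\emph{Step 4 (loss of the challengers).} The breaking steps and a possible leftover round cost at most $(2\Gamma+1)D$. The regret of any other step is at most its loss, if it is a duel step, plus twice the gap of the incumbent. Put
\[
M_i=\varepsilon_i\,\E\big[\tau_i+L(N_i+\Gamma_i)\big].
\]
The last steps of all duels lose at most $CD\Gamma P_J$ in expectation, by~\eqref{eq:duels}, and we set them aside. By Lemma~\ref{lem:duel}, a duel of level $j$ and heat $l$ then has expected loss at most $Ce_jn_j(3/2)^l$ in any one segment. An extra $Dm_j$ is added if it began before that segment. We split the remaining loss of phase $i$ into three parts.

First, consider the loss incurred by tournaments after a breaking step in their window. A breaking step meets at most two tournaments of each level. By Step~1, \eqref{eq:par}, and~\eqref{eq:scale}, their expected loss in the segment that follows is at most
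\[
C\sum_{j=i}^J\big(Ke_jn_j(3/2)^j+Dm_j\big)\le C\varepsilon_iL+CD(J+1+T/b)\le C(\varepsilon_iL+DP_J).
\]

Second, consider selections and strict checks before any breaking step in their window. The selections lose at most $C\sum_jKe_jn_j\le C\varepsilon_iL$ per episode in expectation. The strict checks lose at most $Ce_in_i\E[\Omega_{i,i}]\le CM_i$, by~\eqref{eq:work} and~\eqref{eq:scale}.

Third, consider ordinary checks before any breaking step in their window. By Lemma~\ref{lem:tour}(d), it suffices to sum the charges $e_jn_j\sum_k\phi(u_k/e_j)$, evaluated at the start of each check. At level $j$, at most $N_i+\Gamma_i$ windows are cut short or contain a breaking step. Each of these has charge at most $4^{-j}\varepsilon_iL$, since $\phi\le1$. On every other window the values $u_k$ are constant, and we spread the charge evenly over its $P_j$ steps. By~\eqref{eq:scale}, the total charge that a step receives from all levels is at most
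\[
\frac{\varepsilon_i}{K}\sum_k\sum_j\phi\big(4^{-j}u_k/\varepsilon_i\big)\le C\varepsilon_i .
\]
Since $\sum_i\Gamma_i\le\Gamma$, the total expected loss is at most $C\sum_iM_i+CD\Gamma P_J$.

\emph{Step 5 (gap of the incumbents).} A \emph{reign} is a maximal run of non-breaking steps within one episode and with no installation inside it. The incumbent has a constant gap $u$ during a reign. The \emph{cost} of the reign is $u$ times its length. Reigns with $u=0$ cost nothing, and reigns of phase $0$ with $u<4g_0$ cost at most $4\alpha\varepsilon_0\tau_0$ in total. We set these aside. Any other reign of phase $i$ has conditional expected cost at most
\begin{equation}
C\varepsilon_iL+3uP_J .
\label{eq:delay}
\end{equation}
To see this, let $j$ be the largest level in $[i,J]$ with $4g_j\le u$, or $j=i$ if there is none. In the latter case $i\ge1$, so level $j$ is strict. Every level-$j$ check that starts during the reign has $x=u\ge\theta+2g_j$. By Lemma~\ref{lem:tour}(b), its frozen version raises an alarm with conditional probability at least $1/2$. When it does, the reign is over by the end of that window. At most $P_j$ steps pass before the first such window, so the expected length of the reign is at most $3P_j$. If $j<J$, then $uP_j\le16\alpha e_jP_j=16\alpha\varepsilon_iL$. This proves~\eqref{eq:delay}.

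There are three kinds of reign.
\begin{itemize}
\item Reigns within $(0,t_J]$ cost at most $Dt_J=D4^{-J}P_J$ per episode. By~\eqref{eq:episodes}, their total expected cost is at most $C(J+1)\Gamma D4^{-J}P_J\le CD\Gamma P_J$.
\item A later reign is \emph{stale} if a breaking step has occurred since the start of the window that selected its incumbent. Assign it to the latest such step. Each breaking step receives at most two reigns: one for the incumbent at that step and one for the output of the selection window that contains it. By~\eqref{eq:delay}, each has expected cost at most $C(\varepsilon_iL+DP_J)$.
\item Otherwise, the reign directly follows the installation of some $a_j$, which is the output of a frozen selection under the current means. There is at most one such reign per level and episode. If $j>i$, it lasts at most $t_{j-1}$ steps, and Lemma~\ref{lem:tour}(a) bounds its expected cost by $Ce_jt_{j-1}\le C4^{-j}\varepsilon_iL$. If $j=i$, the same lemma and~\eqref{eq:delay} give the bound $C\varepsilon_iL+Ce_iP_J\le C\varepsilon_iL$.
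\end{itemize}
Adding Step~4 and using~\eqref{eq:par} and~\eqref{eq:episodes}, we find
\begin{equation}
\E[R_T]\le CD\Gamma P_J+C\sum_iM_i\le CDT4^{-J}+CT\sum_i\varepsilon_i\,\Prob(\text{phase $i$ is reached}).
\label{eq:total}
\end{equation}

\emph{Step 6 (sum over the phases).} If $J=0$, then $R_T\le DT4^{-J}$, and~\eqref{eq:par} concludes. Let $J\ge1$, and let $i^\star\le I$ be the largest valid phase. All phases $i\le i^\star$ are valid, so by Step~2 such a phase is reached with probability at most $4^{i-i^\star}$. Since $\varepsilon_i=2^{-i}\varepsilon_0$, the last sum in~\eqref{eq:total} is at most $3\varepsilon_{i^\star}$. Three cases remain.
\begin{itemize}
\item If $i^\star=I<J$, then $s_I<2\sigma$, so $\varepsilon_{i^\star}\le8\sigma\sqrt{K\Gamma/T}$.
\item If $i^\star=I=J$, validity gives $2^J\varepsilon_0\le\Delta$, so $\varepsilon_{i^\star}\le4^{-J}D$.
\item If $i^\star<I$, then $s_0\ge2\sigma$. Hence $s_0=\sigma_a\sqrt{T/b}$ and $\varepsilon_0\le4\gamma_b$. Phase $i^\star+1$ is not valid, so $2^{-i^\star}<6\alpha\varepsilon_0/\Delta$. Therefore $\varepsilon_{i^\star}\le C\min\{\gamma_b,\gamma_b^2/\Delta\}$.
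\end{itemize}
In each case, \eqref{eq:total}, \eqref{eq:par}, and $R_T\le DT$ give $\E[R_T]\le C\Psi(b)$. Lemma~\ref{lem:cap} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $R$ be the worst-case expected regret of the policy under Assumption~\ref{ass}.

\emph{Instances.} Take independent noises $\xi_t\sim\mathcal N(0,v_1^2)$ and $\eta_t\sim\mathcal N(0,v_2^2)$, with $v_1=\min\{\sigma_p,\sigma_r\}/\sqrt2$ and $v_2=\sigma_a/\sqrt2$. They satisfy the three noise conditions, and $\max\{v_1,v_2\}\ge\sigma/3$.

Fix $g\in[\Delta,D/2]$. By default $p=0$, $r(1)=0$, and $r(k)=-g$ for $k\ge2$. To \emph{raise} an arm $k\ge2$ is to add $2g$ to one of $p(k)$ and $\beta(k)$ while keeping the other fixed. With at most one raised arm, the best arm is unique and every other gap is $g$ or $2g$. We use two versions.
\begin{itemize}
\item In the \emph{pull version}, we raise the mean of the channel with noise $v=\max\{v_1,v_2\}$. All pulls of arms $k\ge2$ are called informative, and $X=R/g$.
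\item In the \emph{audit version}, we raise $\beta(k)$ and put $v=v_2$. Only audited pulls of arms $k\ge2$ are called informative, and $X=B$.
\end{itemize}
Put
\[
M=\lceil\Gamma/2\rceil,\quad L=\lfloor T/M\rfloor,\quad n=\max\{1,v^2/g^2\},\quad U=\max\Big\{1,\Big\lceil\frac{32X}{M(K-1)n}\Big\rceil\Big\}.
\]
If $U>L$, then $X>(K-1)nML/32\ge KnT/128$.

Suppose now that $U\le L$. Cut the horizon into $M$ blocks of length $L$, and give the leftover rounds to the last block. In each block, mark $U$ consecutive windows of length $w=\lfloor L/U\rfloor\ge T/(4MU)$. Independently for each block, keep the default means with probability $1/2$, and call the block \emph{quiet}. Otherwise, draw an arm $k\ge2$ and a window $u$ uniformly, and raise $k$ from the start of window $u$ to the end of the block. There are at most $2M-1\le\Gamma$ breakpoints.

\emph{Information.} Let $\Prob^h_0$ be the law conditional on block $h$ being quiet, and $\Prob^h_{k,u}$ the law conditional on the draw $(k,u)$ in block $h$. Under $\Prob_0^h$, let $y^h_{k,u}$ be the expected number of pulls of $k$ in window $u$ of block $h$, and let $x^h_{k,u}$ be the expected number of informative ones. In both versions, quiet blocks contain at most $X$ informative pulls in expectation. Hence $\sum_{h,k,u}x^h_{k,u}\le2X$.

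Let $\delta^h_{k,u}$ be the total variation distance between $\Prob_0^h$ and $\Prob^h_{k,u}$, restricted to the draws of the other blocks and the history up to the end of window $u$. The observation laws differ only at informative pulls of $k$ in that window. A coupling gives $\delta^h_{k,u}\le\min\{1,x^h_{k,u}\}$. By the chain rule, the Kullback--Leibler divergence is $2g^2x^h_{k,u}/v^2$. Together with Pinsker's inequality, these facts give $\delta^h_{k,u}\le(x^h_{k,u}/n)^{1/2}$. By Jensen's inequality and the choice of $U$, the average of $\delta^h_{k,u}$ over $(h,k,u)$ is at most $1/4$.

\emph{Regret.} The expected regret in block $h$ is at least $g\sum_{k,u}y^h_{k,u}$ under $\Prob^h_0$. It is at least $g(w-y^h_{k,u}-w\delta^h_{k,u})$ under $\Prob^h_{k,u}$. When we average over the draws, the terms in $y$ have a nonnegative sum. Thus $R\ge\frac38gMw\ge3gT/(32U)$. We have shown that, in each version,
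\begin{equation}
X\ge KnT/128\qquad\text{or}\qquad R\ge c\,gT\min\{1,K\Gamma n/X\}.
\label{eq:dich}
\end{equation}

\emph{Choice of the gap.} The pull version with $g=D/2$ has $g\sqrt n\ge c(D+\sigma)$. Both alternatives in~\eqref{eq:dich} then give
\begin{equation}
R\ge c\min\{DT,(D+\sigma)\sqrt{K\Gamma T}\}\ge cD\Gamma .
\label{eq:lb1}
\end{equation}
In the audit version, the first alternative implies $gTK\Gamma n/B\le128g\Gamma\le CR$. So in all cases
\[
R\ge cT\min\Big\{g,\ \frac{K\Gamma}{B}\max\Big\{g,\frac{\sigma_a^2}{g}\Big\}\Big\}\qquad\text{for every }g\in[\Delta,D/2].
\]
Taking $g=D/2$ gives $R\ge c\min\{DT,DK\Gamma T/B\}$. If $\gamma_B>D/2$, the same choice gives $R\ge cDT$. Otherwise, $g=\max\{\Delta,\gamma_B\}$ gives $R\ge cT\min\{\gamma_B,\gamma_B^2/\Delta\}$. These bounds and~\eqref{eq:lb1} cover every term of~\eqref{eq:psi}. \qed

\subsection{Proof of Corollary~\ref{cor}}
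The factor multiplying $K\Gamma T/B$ in $\Psi(B)$ lies between $D$ and $D+\sigma_a^2/\Delta$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the stated rate. If $K\Gamma=o(T)$, then $\sqrt{K\Gamma T}=o(T)$. The two equivalences follow by comparing $K\Gamma T/B$ with $\sqrt{K\Gamma T}$ and with $T$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

We again verify the hypotheses of Lemma~\ref{lem:cap}.

\emph{Audits.} A sweep of length $n$ makes at most $2K\lceil n/m\rceil\le4Kn/\min\{n,m\}$ audits. Each of the $\ell$ lengths has at most $T/(\ell Kn)$ complete windows. By the third term of $\pi_n$, the expected number of audits is at most $4b$. For the regret we may assume $b\ge K\Gamma$, since otherwise $\Psi(b)=DT$.

\emph{Concentration.} We have $m\sigma_a^2\le2\sigma^2$. The derivation of~\eqref{eq:subg} does not involve the means. It shows that the noise part of $S_v-S_w$ in any duel is $7\sigma\sqrt{v-w}$-sub-Gaussian. Let $\mathcal E$ be the event that this noise is at most $s\sqrt{v-w}$ in absolute value for every duel and every interval. There are at most $T$ duels with at most $T^2$ intervals each, so $\Prob(\mathcal E^c)\le2T^{-5}\le1/T$. The complement thus contributes at most $D$ to the expected regret.

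On $\mathcal E$, the abort rule has two consequences.
\begin{enumerate}
\item[(i)] Consider a duel that starts and finishes in one segment, and put $d=r(k)-r(a)$. It is not aborted if $d\ge0$. Moreover, $|W-d|\le e=s/\sqrt n$ whenever $d\ge0$ or $W>0$.
\item[(ii)] A stretch of $z$ steps of a duel that lies in one segment and starts with an audit loses at most $2s\sqrt z+D$. Indeed, its first $z-1$ steps did not cause an abort.
\end{enumerate}

\emph{Number of replacements.} Work on $\mathcal E$. Call a sweep \emph{clean} if it is launched and finished in one segment. By~(i), a clean sweep causes a replacement whenever the incumbent has gap above $4e$. Conversely, if it causes a replacement, the old incumbent had gap above $2e$. The new one then has gap at most $2e$, because its score is at least that of the best arm.

After the first replacement in a segment, all further replacements in that segment come from clean sweeps. By the previous paragraph, their lengths are strictly increasing. Each segment thus contains at most $\ell+1$ replacements, and each breaking step at most one. Hence $G\le1+\Gamma+(\Gamma+1)(\ell+1)\le\bar G:=4\ell\Gamma$.

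\emph{Loss of the challengers.} The expected number of sweeps of length $n$ launched while $G\le\bar G$ is at most $\frac{T}{\ell Kn}\sqrt{\bar GKn/T}$. By~(ii), the duels of a sweep lose at most $K(2s\sqrt n+D)$ in the segments in which they start. The sum over all lengths is at most $(2s+D)\sqrt{\bar GKT}$.

There are at most $\ell\Gamma$ continuations of a duel into a later segment, and they have at most $T$ steps in total. Each has at most $m-1$ steps before its first audit. By~(ii) and the Cauchy--Schwarz inequality, they lose at most $\ell\Gamma Dm+2s\sqrt{\ell\Gamma T}$. Since $m\le2T/b$ and $s^2\le C\ell\sigma^2$, the expected loss on $\mathcal E$ is at most
\[
C\ell\big[(D+\sigma)\sqrt{K\Gamma T}+D\Gamma T/b\big].
\]

\emph{Time spent with a poor incumbent.} Let $u_0=\max\{\Delta,\gamma_b,5s\sqrt{K\Gamma/T}\}$ and fix $u\ge u_0$. Let $n$ be the smallest length with $4s/\sqrt n<u$. It exists because $4^{\ell-1}\ge T$. Call a window of this length \emph{ripe} if it fits in the horizon, contains no breaking step, and starts with an incumbent of gap at least $u$. The means are fixed in advance, so ripeness is determined before the launch decision.

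On $\mathcal E$, a launch in a ripe window forces $G$ to increase by the end of that window. Consider the ripe windows that start with a given value of $G$. Their expected number, up to and including the first launch, is at most $1/\pi_n(G)$, and on $\mathcal E$ there are no later ones.

Let $F(u)$ be the expectation, restricted to $\mathcal E$, of the number of non-breaking steps whose incumbent has gap at least $u$. Such a step lies in a window that is ripe, is incomplete, or contains a breaking step or a replacement. Therefore
\[
F(u)\le\ell Kn\Big(1+\Gamma+\bar G+\sum_{G=1}^{\bar G}\frac1{\pi_n(G)}\Big)
\le C\ell\Big(\bar GKn+\sqrt{\bar GKTn}+\frac{\bar GKT}{b}\Big(1+\frac nm\Big)\Big).
\]
If $u>4s$, then $n=1$ and
\[
uF(u)\le C\ell^2u\big(\sqrt{K\Gamma T}+K\Gamma T/b\big).
\]
If $u\le4s$, then $n\le64s^2/u^2$. Using $\sigma^2/m\le\sigma_a^2+\sigma^2b/T$, we get
\[
uF(u)\le C\ell^2\Big(\sigma\sqrt{K\Gamma T}+\frac{uK\Gamma T}{b}\Big)+C\ell^3\,\frac{K\Gamma\sigma^2+T\gamma_b^2}{u}.
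\]

\emph{Conclusion.} Incumbents with gap in $[u,2u)$ contribute at most $4uF(u)$. Sum over $u=u_0,2u_0,4u_0,\dots$ up to $D$. The terms proportional to $u$ or to $1/u$ form geometric series, and only $O(\ell)$ values satisfy $u\le4s$. By the definition of $u_0$, the sum is at most
\[
C\ell^3\Big[(D+\sigma)\sqrt{K\Gamma T}+\frac{DK\Gamma T}{b}+\frac{T\gamma_b^2}{\max\{\Delta,\gamma_b\}}\Big].
\]
Positive gaps below $u_0$ occur only if $u_0>\Delta$, and they contribute at most $Tu_0$. In that case either $u_0=5s\sqrt{K\Gamma/T}$ or $u_0=\gamma_b>\Delta$, so the same bound covers them. The breaking steps and a leftover round add at most $(2\Gamma+1)D$. Together with $R_T\le DT$, this gives $\E[R_T]\le C\ell^3\Psi(b)$, and Lemma~\ref{lem:cap} concludes. \qed

%======================================================================
\end{document}
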